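\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pow}{\mathrm{Pow}^{*}}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The optimal power of multiple knockoffs in variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emery and Keich constructed $d$ knockoffs per feature in the Gaussian linear model and proved that, without batching, the resulting scores are conditionally null exchangeable. We determine the largest power of any procedure whose finite sample control of the false discovery rate (FDR) rests on this exchangeability alone. At a fixed level $\alpha$ it is given by an explicit formula. The error vanishes as the number $K$ of true features grows, uniformly in the design, the coefficients and $d$.

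The optimum is attained by comparing each feature with its \emph{weakest} knockoff. In general this procedure is tuned to the true coefficients. The tuning can be learned from the data when the noise level is known and the signals clear a Bonferroni-type threshold.

The formula shows what additional knockoffs are worth. For signals of equal strength and $K\to\infty$, every added copy strictly lowers the signal-to-noise ratio needed for full power, even though it forces all copies closer to the original. When $d$ also grows, the squared ratio needed is asymptotically $\log^{2}(1/\alpha)/(2\log\min\{d,K\})$. The gain over one knockoff is therefore unbounded, and exactly logarithmic. The mirror, max and multi-knockoff procedures cannot obtain it from unbatched knockoffs when $\log d=o(K)$.
\end{abstract}

\section{Introduction}

Consider the Gaussian linear model
\begin{equation}
y=X\beta+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^{2}I),\label{eq:model}
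\end{equation}
where $X$ is a known $n\times p$ matrix of rank $p$. We would like to report as many as possible of the $K$ features with $\beta_{j}\ne0$, while keeping the false discovery rate (FDR) \cite{BH} at most $\alpha$. The knockoff+ procedure of Barber and Cand\`es does this by letting each feature compete against one artificial copy of itself \cite{BC15}. They suggested that several copies might give more power.

Emery and Keich took up this suggestion \cite{EK}. They built $d$ knockoffs per feature and proved that the $d+1$ scores of each null feature can be permuted without changing the joint law of all the scores. This property, called conditional null exchangeability, is all that the multiple competition procedures of Emery et al.\ need \cite{EHNK}. Gimenez and Zou had given a related construction for random designs \cite{GZ}.

These papers identify two opposing effects. With $d$ copies the shortest list that can be reported shrinks from about $1/\alpha$ to about $1/(\alpha d)$. However, each copy has to be more strongly correlated with its original. The first effect fades when there are many true features and the second does not, so one might expect a single knockoff to be best in large problems. The simulations in \cite{EK} were mixed, and the authors chose $d$ and two tuning parameters $(c,\lambda)$ by a bootstrap that carries no guarantee. This leaves two questions: what is the best way to use $d$ knockoffs, and how much do they gain when used in that way?

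More is known for $d=1$. Li and Fithian bounded the power of knockoff+ over all statistics, even those of an analyst who knows $\beta$ \cite{LF}. They found designs where it is powerless although Bonferroni's procedure has full power, a phenomenon they called whiteout. Likelihood ratios give optimal knockoff statistics \cite{KR,SF}. These results optimize the statistic and keep the selection rule fixed. Selection rules have been compared within particular families \cite{LeiF,LB}, where it can pay to estimate the number of nulls from the very largest p-values. As far as we know, no earlier result determines the optimum over all rules, or its dependence on $d$.

Here we optimize over all statistics and all selection rules whose FDR control follows from conditional null exchangeability alone. We first solve this problem, asymptotically, for arbitrary independent score vectors (Theorem \ref{thm:general}). When the vectors are also identically distributed and $d$ is fixed, one data-driven procedure controls the FDR in finite samples and asymptotically maximizes the number of discoveries, whatever their law (Corollary \ref{cor:iid}).

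We then turn to the unbatched knockoffs of \cite{EK} in model \eqref{eq:model}. For fixed $\alpha$ and $K\to\infty$ we obtain a formula for the optimal power that holds for every design and every $d$, however large (Theorem \ref{thm:linear}). As in \cite{LF}, the optimum allows the procedure to be tuned to $\beta$. We attain it without knowing $\beta$ when $\sigma$ is known and the signals clear a Bonferroni-type threshold.

The formula contradicts the expectation above. Suppose that the true features have a common standardized amplitude $\mu$, defined in Section \ref{sec:howmany} so that it does not depend on $d$. The amplitude needed for full power is strictly decreasing in $d$. If $d\wedge K\to\infty$, the optimal power is
\[
\min\Big\{1,\ \alpha\,e^{\mu\sqrt{2\log(d\wedge K)}}\Big\}+o(1)
\]
(Theorem \ref{thm:gain}). Since $\mu^{2}$ is proportional to the number of replications of the design, $d$ knockoffs are worth a factor of order $\log(d\wedge K)$ in sample size when $\sigma$ is known. Theorem \ref{thm:finite} gives a version for all $d$ and $K$ that is sharp up to constants when $\alpha$ is small. Theorem \ref{thm:old} shows that the range $c\le\lambda\le1/2$ searched in \cite{EK} misses this gain, for every statistic, as long as $\log d=o(K)$. We close with designs in which one knockoff is powerless and many knockoffs have full power.

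\section{Multiple knockoffs and competition procedures}

\subsection{The knockoffs as Gaussian decoys}

Let $\Sigma=X^{T}X$ and $S=\diag(s)$, where $s\in[0,\infty)^{p}$. The knockoffs of \cite{EK} are matrices $X^{1},\dots,X^{d}$ that satisfy, with $X^{0}=X$,
\[
(X^{a})^{T}X^{b}=\Sigma-\one\{a\ne b\}\,S,\qquad0\le a,b\le d.
\]
This Gram matrix acts as $(d+1)\Sigma-dS$ on vectors that are constant across the copies, and as $S$ on vectors that sum to zero across the copies. Thus, as in \cite{GZ}, it is non-negative definite exactly when
\begin{equation}
A:=\Sigma-\frac{d}{d+1}\,S\succeq0.\label{eq:feasible}
\end{equation}
For a constant vector $s$ this is the bound $s_{j}\le\frac{d+1}{d}\lambda_{\min}(\Sigma)$ of \cite{EK}. We allow any $s$ that satisfies \eqref{eq:feasible}. The knockoffs then exist if $n\ge(d+1)p$. If $\sigma$ is known they exist for every $d$, because appending zero rows to $X$ and independent $N(0,\sigma^{2})$ entries to $y$ preserves \eqref{eq:model}.

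Put $V_{j}^{a}=(X_{j}^{a})^{T}y$, $V_{j}=(V_{j}^{0},\dots,V_{j}^{d})$ and $V=(V_{1},\dots,V_{p})$. Let
\[
\cS=\{j:\beta_{j}\ne0\},\qquad K=|\cS|\ge1,\qquad\nu_{j}=|\beta_{j}|\sqrt{s_{j}}/\sigma.
\]
For $d=1$ the following decomposition appears in \cite{BC19,LF,ST}.

\begin{claim}\label{cl:decoys}
Let $\xi_{j}$ be the average of the entries of $V_{j}$. Then $\xi\sim N(A\beta,\sigma^{2}A)$, and $V$ can be represented as
\begin{equation}
V_{j}^{a}=\xi_{j}\pm\sigma\sqrt{s_{j}}\,(Y_{j}^{a}-\bar{Y}_{j}).\label{eq:rep}
\end{equation}
Here the sign is that of $\beta_{j}$ (plus if $\beta_{j}=0$), and $\bar Y_j$ is the average over $a$. The $Y_{j}^{a}$ are independent of each other and of $\xi$, with $Y_{j}^{0}\sim N(\nu_{j},1)$ and $Y_{j}^{a}\sim N(0,1)$ for $a\ge1$. Given $\xi$, the vectors $V_{j}$ are independent, and $V_{j}$ has a density proportional to $\exp(\beta_{j}v^{0}/\sigma^{2})$ with respect to an exchangeable law.
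\end{claim}

\begin{proof}
The array $V$ is Gaussian, with $\E V^{a}=\Sigma\beta-\one\{a\ne0\}S\beta$, and its covariance is $\sigma^{2}$ times the Gram matrix. Averaging over $a$ gives the law of $\xi$. The differences $V_{j}^{a}-\xi_{j}$ are uncorrelated with $\xi$ and across $j$. For a given $j$ their means are $s_{j}\beta_{j}(\one\{a=0\}-\frac{1}{d+1})$ and their covariances are $\sigma^{2}s_{j}(\one\{a=b\}-\frac{1}{d+1})$. This proves \eqref{eq:rep}. Finally, the centered vector $Y_{j}-\bar{Y}_{j}$ has density
\begin{equation}
\exp\Big\{\nu_{j}(Y_{j}^{0}-\bar{Y}_{j})-\frac{d}{d+1}\cdot\frac{\nu_{j}^{2}}{2}\Big\}\label{eq:lr}
\end{equation}
with respect to its law at $\nu_{j}=0$, and $\nu_{j}(Y_{j}^{0}-\bar{Y}_{j})=\beta_{j}(V_{j}^{0}-\xi_{j})/\sigma^{2}$.
\end{proof}

\subsection{Procedures that rely on exchangeability}

\begin{defn}\label{def:valid}
A random array $V$ is \emph{conditionally null exchangeable} for $N\subset\{1,\dots,p\}$ if permuting the entries of any one $V_{j}$ with $j\in N$ leaves the law of $V$ unchanged. A possibly randomized map from arrays to lists $R\subset\{1,\dots,p\}$ is a \emph{competition procedure of level $\alpha$} if
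\[
\E\,\frac{|R\cap N|}{|R|\vee1}\le\alpha
\]
for every $N$ and every array that is conditionally null exchangeable for $N$.
\end{defn}

Scores such as the Lasso entry points are functions of $V$ that are permuted along with its entries, so they inherit exchangeability from $V$. Hence the definition covers knockoff+ and the procedures of \cite{EHNK} with predetermined $(c,\lambda)$, applied to any such scores. In model \eqref{eq:model} we write
\[
\Pow=\sup\ \E|R\cap\cS|/K,
\]
where the supremum is over all competition procedures of level $\alpha\in(0,1)$. A procedure may be designed with the true $\beta$ in mind, but it must control the FDR for all arrays.

\section{The optimal competition procedure}\label{sec:general}

\subsection{A local FDR for competition}

In this section we leave the linear model. We evaluate power under the following assumption.
\begin{itemize}
\item[(I)] The vectors $V_{1},\dots,V_{p}$ are independent, and the law $P_{j}$ of $V_{j}$ is invariant under permutations of the last $d$ entries. Discoveries are counted in a set $\cS$ of size $K$, and $V_{j}$ is exchangeable for $j\notin\cS$.
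\end{itemize}
Taking $\cS=\{1,\dots,p\}$ counts all discoveries.

Let $\tau_{a}$ swap entries $0$ and $a$ of a vector, with $\tau_{0}$ the identity. Let $\bar{P}_{j}$ be the average of $P_{j}$ over all permutations, and let $f_{j}$ be a version of $dP_{j}/d\bar{P}_{j}$ that is symmetric in the last $d$ entries. Define
\begin{equation}
g_{j}(v)=\min_{0\le a\le d}f_{j}(\tau_{a}v),\qquad\ell_{j}(v)=g_{j}(v)/f_{j}(v),\label{eq:ell}
\end{equation}
with $0/0=1$. A density with respect to any other exchangeable measure gives the same $\ell_{j}(V_{j})$ almost surely.

The measure $g_{j}\,d\bar{P}_{j}$ is the largest exchangeable part of $P_{j}$, so $\ell_{j}$ is the largest local FDR that is compatible with $P_{j}$. This parallels the largest identifiable null proportion of Genovese and Wasserman \cite{GW}. For local FDRs under a symmetric null, which corresponds to $d=1$, see \cite{Xiang}. Let $\Lambda$ be the law of $\ell_{J}(V_{J})$, where $J$ is uniform on $\cS$.

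For a law $\Lambda$ on $[0,1]$ with quantile function $Q$, put $F_{\Lambda}(x)=x^{-1}\int_{0}^{x}Q$ for $0<x\le1$, and $F_{\Lambda}(0)=0$. This is the mean of the lowest $x$-fraction of $\Lambda$. Define
\[
\Psi_{\alpha}(\Lambda)=\sup\{\E U:\ U\text{ is a random variable in }[0,1],\ \E F_{\Lambda}(U)\le\alpha\}.
\]
The fraction $U$ is random because the FDR is an expectation, so an optimal procedure may gamble between a short list and a long one (compare \cite{HR}). We write $\cW$ for the Wasserstein distance. It equals the $L^{1}$ distance between quantile functions, and also that between distribution functions.

\begin{claim}\label{cl:psi}
Let $\Lambda$ have mean $\pi$.
\begin{itemize}
\item[(i)] $\Psi_{b\alpha}(\Lambda)\le b\,\Psi_{\alpha}(\Lambda)$ for $b\ge1$, and $\Psi_{\alpha}$ is non-increasing in the stochastic order.
\item[(ii)] $\min\{1,\alpha/\pi\}\le\Psi_{\alpha}(\Lambda)\le1+\alpha-\pi$. For a point mass the left inequality is an equality.
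\item[(iii)] Let $U\in[0,1]$ and the law $\hat{\Lambda}$ be random, with $\E F_{\hat{\Lambda}}(U)\le\alpha$ and $\E\cW(\hat{\Lambda},\Lambda)\le\delta$. Then $\E U\le\Psi_{\alpha}(\Lambda)+2\sqrt{\delta/\alpha}$. In particular, $|\Psi_{\alpha}(\Lambda)-\Psi_{\alpha}(\Lambda')|\le2\sqrt{\cW(\Lambda,\Lambda')/\alpha}$.
\end{itemize}
\end{claim}

\begin{proof}
(i) Replace $U$ by $0$ with probability $1-1/b$. Monotonicity follows from that of the quantile function.

(ii) For the lower bound take $U\in\{0,1\}$. For the upper bound use $F_{\Lambda}(x)\ge\int_{0}^{x}Q\ge\pi-(1-x)$. For a point mass, $F_{\Lambda}(x)\ge\pi x$.

(iii) For $\eta>0$ let $U'=U\one\{U\ge\eta\}$. Since $|F_{\Lambda}(x)-F_{\hat{\Lambda}}(x)|\le\cW(\hat{\Lambda},\Lambda)/x$, we have $\E F_{\Lambda}(U')\le\alpha+\delta/\eta$. By (i), $\E U\le\eta+\Psi_{\alpha}(\Lambda)+\delta/(\eta\alpha)$. Now optimize over $\eta$.
\end{proof}

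\subsection{Competing against the weakest copy}

The \emph{weakest-copy procedure} has two inputs. The first is a set $I$ of $k$ candidate features. The second is a working density $\hat{f}_{j}\ge0$ for each $j\in I$, symmetric in the last $d$ entries and not necessarily normalized. Define $\hat{g}_{j}$ and $\hat{\ell}_{j}$ from $\hat{f}_{j}$ by \eqref{eq:ell}, and let
\[
c_{j}(v)=\frac{\one\{\hat{f}_{j}(v)=\hat{g}_{j}(v)\}}{\#\{a:\hat{f}_{j}(\tau_{a}v)=\hat{g}_{j}(v)\}}.
\]
Up to ties, $c_{j}$ indicates that the original is the copy that looks least like an original. Note that $\sum_{a}c_{j}(\tau_{a}v)=1$.
\begin{enumerate}
\item Let $H=\lfloor(k/(d+2))^{1/4}\rfloor$. If $H\le1/\alpha$, report nothing.
\item For $t=1/H,2/H,\dots,1$ form the list $R_{t}=\{j\in I:\hat{\ell}_{j}(V_{j})\le t\}$, and estimate its false discovery proportion by
\[
\hFDP_{t}=\frac{k/H+\sum_{j\in I}u_{j}^{t}}{|R_{t}|},\qquad u_{j}^{t}=c_{j}(V_{j})\cdot\#\{a:\hat{\ell}_{j}(\tau_{a}V_{j})\le t\}.
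\]
An empty list is given the estimate $0$.
\item Consider the probability distributions on these lists and the empty list whose mean estimate is at most $\alpha-1/H$. Choose one with the largest mean list size, and report a list drawn from it.
\end{enumerate}

To measure the quality of the inputs under (I), let $\tilde{g}_{j}(v)=\sum_{a}c_{j}(\tau_{a}v)f_{j}(\tau_{a}v)\ge g_{j}(v)$ and
\[
e_{j}=\int(\tilde{g}_{j}-g_{j})\,d\bar{P}_{j},\qquad\delta=\frac{1}{k}\sum_{j\in I}\Big(e_{j}+\E\big|\hat{\ell}_{j}(V_{j})-\ell_{j}(V_{j})\big|\Big).
\]
If the working density picks the right weakest copy then $e_{j}=0$. If all the working densities are correct then $\delta=0$.

\begin{thm}\label{thm:general}
\begin{itemize}
\item[(a)] Under (I), every competition procedure of level $\alpha$ satisfies
\[
\E|R\cap\cS|/K\le\Psi_{\alpha}(\Lambda)+2\alpha^{-1/2}K^{-1/4}.
\]
\item[(b)] The weakest-copy procedure is a competition procedure of level $\alpha$. Its inputs may depend on the unordered entries of every $V_{j}$, and on the full vectors of a fixed training set $I_{0}$ that is excluded from $I$. It may also be run on only the first $D\le d$ knockoffs, with $D$ chosen from the same information.
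\item[(c)] Under (I), with $I=\cS$ and fixed working densities, the weakest-copy procedure satisfies
\[
\E|R|/K\ge\Psi_{\alpha}(\Lambda)-7\sqrt{(\delta+1/H)/\alpha}.
\]
\end{itemize}
\end{thm}

Note that part (b) does not assume (I).

\begin{proof}
(a) Given $V$, mark each $j$ independently with probability $\ell_{j}(V_{j})$, and let $N$ be the marked set. Given $N$ the vectors remain independent. A marked vector has a law proportional to $g_{j}\,d\bar{P}_{j}$, which is exchangeable. Definition \ref{def:valid} therefore applies conditionally on $N$. Averaging over $N$ gives
\begin{equation}
\alpha\ge\E\,\frac{\sum_{j\in R}\ell_{j}(V_{j})}{|R|\vee1}\ge\E\,\frac{\sum_{j\in R\cap\cS}\ell_{j}(V_{j})}{|R\cap\cS|\vee1}.\label{eq:key}
\end{equation}
The second inequality holds because $\ell_{j}\le1$, with equality for $j\notin\cS$.

Let $\hat{\Lambda}$ be the empirical law of $\ell_{j}(V_{j})$, $j\in\cS$, and let $U=|R\cap\cS|/K$. The last ratio in \eqref{eq:key} is at least $F_{\hat{\Lambda}}(U)$. Moreover, $\hat{\Lambda}[0,z]$ has mean $\Lambda[0,z]$ and variance at most $1/(4K)$, so
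\begin{equation}
\E\cW(\hat{\Lambda},\Lambda)\le1/(2\sqrt{K}).\label{eq:emp}
\end{equation}
Claim \ref{cl:psi}(iii) completes the proof of (a).

(b) Let $V$ be conditionally null exchangeable for $N$. Condition on the unordered entries of $V_{j}$ for $j\in N\setminus I_{0}$, and on all the other vectors. This fixes the inputs, and the orderings of the vectors $V_{j}$, $j\in N\cap I$, are independent and uniform. Dropping knockoffs keeps these vectors independent and exchangeable, so we may assume $D=d$. We may also assume $H>1/\alpha$.

Let $\chi_{j}^{t}=\one\{\hat{\ell}_{j}(V_{j})\le t\}$. The count in the definition of $u_{j}^{t}$ is a symmetric function of $V_{j}$. Averaged over the orderings of $V_{j}$, both $\chi_{j}^{t}$ and $u_{j}^{t}$ equal this count divided by $d+1$. So for $j\in N\cap I$ the variables $\chi_{j}^{t}-u_{j}^{t}$ are independent and have mean zero. Their variance is at most $1+(d+1)\E u_{j}^{t}\le d+2$. By Chebyshev's inequality and a union bound,
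\[
\Prob\Big(\max_{t}\sum_{j\in N\cap I}(\chi_{j}^{t}-u_{j}^{t})>\frac{k}{H}\Big)\le\frac{(d+2)H^{3}}{k}\le\frac{1}{H}.
\]
Outside this event, every $R_{t}$ has a false discovery proportion of at most $\hFDP_{t}$. Hence the FDR is at most $(\alpha-1/H)+1/H$.

(c) The bound is trivial unless $7\sqrt{(\delta+1/H)/\alpha}<1$, which we assume. Let $z_{j}$ be the smallest grid point $t\ge\hat{\ell}_{j}(V_{j})$, and now let $\hat{\Lambda}$ be the empirical law of the $z_{j}$. By \eqref{eq:emp} and the triangle inequality,
\begin{equation}
\E\cW(\hat{\Lambda},\Lambda)\le\delta+2/H.\label{eq:W}
\end{equation}

\begin{claim}\label{cl:delta}
The variable $\Delta=k^{-1}\max_{t}\big(\sum_{j\in I}u_{j}^{t}-\sum_{j\in R_{t}}z_{j}\big)_{+}$ has mean at most $2\delta+1/H$.
\end{claim}

\begin{proof}
Averaging over the orderings under $\bar{P}_{j}$ gives
\[
\E u_{j}^{t}=\int\frac{\#\{a:\hat{\ell}_{j}(\tau_{a}v)\le t\}}{d+1}\,\tilde{g}_{j}\,d\bar{P}_{j}=\int\one\{\hat{\ell}_{j}\le t\}\,\tilde{g}_{j}\,d\bar{P}_{j}\le\E\big[\chi_{j}^{t}\ell_{j}(V_{j})\big]+e_{j}.
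\]
So the terms of $B_{t}=\sum_{j}(u_{j}^{t}-\chi_{j}^{t}\ell_{j}(V_{j}))$ are independent, with means at most $e_{j}$ and second moments at most $(d+2)(1+e_{j})$. Therefore
\[
\E\max_{t}|B_{t}-\E B_{t}|\le\sqrt{Hk(d+2)(1+\delta)}\le k(1+\delta)/H.
\]
Since $z_{j}\ge\hat{\ell}_{j}(V_{j})$, we have
\[
k\Delta\le\max_{t}|B_{t}-\E B_{t}|+\sum_{j}e_{j}+\sum_{j}|\hat{\ell}_{j}(V_{j})-\ell_{j}(V_{j})|.
\]
Taking expectations proves the claim.
\end{proof}

Fix the data and let $x_{t}=|R_{t}|/k$. Between consecutive points of $\{0\}\cup\{x_{t}\}$ the function $F_{\hat{\Lambda}}$ is concave: for $x>0$ it has the form $z-b/x$ with $b\ge0$, and on the first interval $b=0$. Splitting a value of $U$ between the two adjacent points, while keeping its mean, does not increase $\E F_{\hat{\Lambda}}(U)$. So $\Psi_{\alpha}(\hat{\Lambda})$ is attained by a distribution on the lists $R_{t}$ and the empty list.

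Let $0<\eta\le1$, and replace every list with $x_{t}<\eta$ by the empty list. Each remaining list has $\hFDP_{t}\le F_{\hat{\Lambda}}(x_{t})+(\Delta+1/H)/\eta$. Next, keep the drawn list only with probability
\[
\frac{\alpha-1/H}{\alpha+(\Delta+1/H)/\eta}\ge1-\frac{\Delta+2/H}{\eta\alpha}.
\]
The resulting distribution is feasible in step 3. Thus
\[
\E\big[|R|/k\mid V\big]\ge\Psi_{\alpha}(\hat{\Lambda})-\eta-\frac{\Delta+2/H}{\eta\alpha}.
\]
Choose $\eta=\sqrt{(2\delta+3/H)/\alpha}$ and take expectations, using \eqref{eq:W} and Claims \ref{cl:psi}(iii) and \ref{cl:delta}. The total loss is at most $2\sqrt{(\delta+2/H)/\alpha}+2\eta\le7\sqrt{(\delta+1/H)/\alpha}$.
\end{proof}

\subsection{Learning the procedure from the data}

The resampling methods of \cite{EHNK,EK} try to find the best $(c,\lambda)$, and give up the FDR guarantee to do so. For identically distributed vectors one can keep the guarantee and match every competition procedure.

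\begin{cor}\label{cor:iid}
Fix $d$ and $\alpha$. There is one sequence of competition procedures of level $\alpha$ with the following property. Let the $V_{j}$ be i.i.d.\ from any fixed law that is symmetric in the last $d$ entries. Then $\E|R|/p\to\Psi_{\alpha}(\Lambda)$ as $p\to\infty$, and no sequence of competition procedures of level $\alpha$ has a larger limit superior.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:general}(a) with $\cS=\{1,\dots,p\}$.

Let $q_{r}$ be the conditional probability that the original has rank $r$, given the sorted vector, with ties broken at random. Then $f(v)$ is $d+1$ times the average of $q_{r}$ over the ranks occupied by the value $v^{0}$. By Stone's theorem \cite{Stone}, there is a local averaging estimator of a bounded regression function on $\R^{d+1}$ whose expected $L^{1}$ error tends to zero for every distribution. Apply it to each $q_{r}$, using a training set of $\lceil\sqrt{p}\rceil$ features. This gives $\hat{f}$ with $\E\int|\hat{f}-f|\,d\bar{P}\to0$.

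Let $\omega(v)=\max_{a}|\hat{f}-f|(\tau_{a}v)$. Then $\tilde{g}-g\le2\omega$ and
\[
f\,|\hat{\ell}-\ell|\le\hat{\ell}\,|f-\hat{f}|+|\hat{g}-g|\le2\omega.
\]
Hence $\delta\le4(d+1)\int|\hat{f}-f|\,d\bar{P}$. Run the weakest-copy procedure on the remaining features, and apply Theorem \ref{thm:general}(c) conditionally on the training set.
\end{proof}

Calibrated decoys give a simple illustration. Suppose the $d+1$ entries are independent, the decoys have a common law, and the original has density $r$ with respect to that law. Assume $r_{*}=\operatorname{ess\,inf}r>0$. Then $\ell=\min_{a}r(V^{a})/r(V^{0})$. Let $\Lambda^{\circ}$ be the law of $r_{*}/r(V^{0})$, the local FDR of an oracle who knows the null law, and let $m_{d}=\E\min_{1\le a\le d}r(V^{a})$. Clearly $F_{\Lambda}\ge F_{\Lambda^{\circ}}$, and selecting on $V^{0}$ alone shows that $F_{\Lambda}\le(m_{d}/r_{*})F_{\Lambda^{\circ}}$. By Claim \ref{cl:psi}(i),
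\[
(r_{*}/m_{d})\,\Psi_{\alpha}(\Lambda^{\circ})\le\Psi_{\alpha}(\Lambda)\le\Psi_{\alpha}(\Lambda^{\circ}).
\]
Since $m_{1}=1$, extra decoys gain at most a factor $1/r_{*}$, which is close to $1$ when most hypotheses are null. Regression is different, because $\xi$ can isolate a set of candidates that are almost all true.

\section{The optimal power in the linear model}

We return to model \eqref{eq:model}. Let $Z_{0},Z_{1},\dots$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. For an integer $D\ge1$ put
\[
L_{D}(\nu)=\exp\Big\{-\nu\big(\nu+Z_{0}+\max_{1\le a\le D}Z_{a}\big)_{+}\Big\},
\]
and let $\Lambda_{D}$ be the law of $L_{D}(\nu_{J})$, with $J$ uniform on $\cS$.

Suppose we keep $D\le d$ knockoffs and condition on $\xi$. By Claim \ref{cl:decoys}, assumption (I) holds and
\begin{equation}
\ell_{j}=\exp\Big\{-\frac{\beta_{j}V_{j}^{0}-\min_{0\le a\le D}\beta_{j}V_{j}^{a}}{\sigma^{2}}\Big\}=\exp\Big\{-\nu_{j}\big(Y_{j}^{0}-\min_{0\le a\le D}Y_{j}^{a}\big)\Big\}.\label{eq:ell-linear}
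\end{equation}
This has the law of $L_{D}(\nu_{j})$. So the evidence for a feature is its lead over its weakest knockoff.

\begin{thm}\label{thm:linear}
Fix $\alpha$, and consider any sequence of problems $(X,s,d,\beta,\sigma)$ with $K\to\infty$.
\begin{itemize}
\item[(a)] $\Pow-\Psi_{\alpha}(\Lambda_{d\wedge K})\to0$.
\item[(b)] Suppose also that $\sigma$ is known, that $A\succ0$, and that for a fixed $\epsilon>0$
\begin{equation}
|\beta_{j}|\ge(1+\epsilon)\,\sigma\sqrt{2(A^{-1})_{jj}\log p}\qquad\text{for all }j\in\cS.\label{eq:bonf}
\end{equation}
Then a competition procedure of level $\alpha$ that does not depend on $\beta$ has power $\Pow-o(1)$.
\end{itemize}
\end{thm}

If $s$ is $\gamma<1$ times a feasible vector, then $A\succeq(1-\gamma)\Sigma$. The bound in \eqref{eq:bonf} is then at most $(1+\epsilon)(1-\gamma)^{-1/2}$ times the usual Bonferroni threshold $\sigma\sqrt{2(\Sigma^{-1})_{jj}\log p}$.

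\begin{proof}
Theorem \ref{thm:general} determines the optimum when $d=o(K)$. For larger $d$ we need two more claims. Put $t_{K}=\sqrt{2\log K}$, and let $\Lambda^{*}$ be the law of $\exp(-\nu_{J}t_{K})$.

\begin{claim}\label{cl:conc}
If $t\to\infty$ and $M/t\to1$ in probability, then
\[
\sup_{\nu\ge0}\E\big|e^{-\nu(\nu+M)_{+}}-e^{-\nu t}\big|\to0.
\]
Consequently $\cW(\Lambda_{D},\Lambda^{*})\to0$, uniformly over $K/(2\log K)\le D\le K$.
\end{claim}

\begin{proof}
Differentiating with respect to $\log b$ shows that
\begin{equation}
|z^{b}-z|\le|\log b|\qquad(0\le z\le1,\ b>0).\label{eq:power}
\end{equation}
Fix $0<\eta<1/4$ and suppose that $|M/t-1|\le\eta$. If $\nu\le\eta t$, then $\nu+M=bt$ with $|b-1|\le2\eta$, and the difference is at most $4\eta$ by \eqref{eq:power}. If $\nu>\eta t$, both terms are at most $e^{-\eta t^{2}/2}$. This proves the first statement. The second follows because $\max_{a\le D}Z_{a}/\sqrt{2\log D}\to1$ in probability.
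\end{proof}

The next claim explains why knockoffs beyond the $K$th do not help. With $K$ features, a change in the far lower tail of the original scores goes unnoticed.

\begin{claim}\label{cl:fill}
Let $t>0$. We can change the law of each $Y_{j}^{0}$, $j\in\cS$, by at most $\Phi(-t)$ in total variation, without increasing its density on $(-t,\infty)$, so that the modified array $Y$ satisfies (I) and, for every $d$,
\[
\ell_{j}(Y_{j})\ge\exp\{-\nu_{j}(Y_{j}^{0}+t)_{+}\}.
\]
\end{claim}

\begin{proof}
The density of $Y_{j}^{0}$ is $r\varphi$, where $r(z)=\exp(\nu_{j}z-\nu_{j}^{2}/2)$. Let $\tilde r=\max\{r,r(-t)\}$ and $b=\int\tilde r\varphi$. Since $r(-t)\le1$, we have $1\le b\le1+\Phi(-t)$. Take $\tilde r\varphi/b$ as the new density. It is at least $r\varphi/b$, so the total variation distance is at most $1-1/b\le\Phi(-t)$. Finally,
\[
\ell_{j}(Y_j)=\frac{\min_{a}\tilde r(Y_{j}^{a})}{\tilde r(Y_{j}^{0})}\ge\frac{r(-t)}{\tilde r(Y_{j}^{0})}=\exp\{-\nu_{j}(Y_{j}^{0}+t)_{+}\}.\qedhere
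\]
\end{proof}

\emph{The upper bound in (a).} The map $Y\mapsto V$ in \eqref{eq:rep} commutes with permutations. Treating $\xi$ as auxiliary randomness, a competition procedure for $V$ is therefore also one for $Y$. If $d\le K$, apply Theorem \ref{thm:general}(a) to $Y$, for which $\Lambda=\Lambda_{d}$.

If $d>K$, modify $Y$ by Claim \ref{cl:fill} with $t=t_{K}$. The power changes by at most $K\Phi(-t_{K})\le1/t_{K}\to0$. The new $\Lambda$ stochastically dominates a law that is within $\Phi(-t_{K})$ of the law of $\exp\{-\nu_{J}(\nu_{J}+Z_{0}+t_{K})_{+}\}$, in total variation and hence in $\cW$. Theorem \ref{thm:general}(a) and Claims \ref{cl:psi} and \ref{cl:conc} now bound the power by $\Psi_{\alpha}(\Lambda^{*})+o(1)=\Psi_{\alpha}(\Lambda_{K})+o(1)$.

\emph{The lower bound in (a).} Run the weakest-copy procedure with $I=\cS$ and $\hat{f}_{j}(v)=\exp(\beta_{j}v^{0}/\sigma^{2})$, using $D=d\wedge\lceil K/\log K\rceil$ knockoffs. Conditionally on $\xi$ we have $\delta=0$, and $H\to\infty$. So the power is at least $\Psi_{\alpha}(\Lambda_{D})-o(1)$. Either $D=d\wedge K$, or Claim \ref{cl:conc} applies to both numbers. In both cases $\Psi_{\alpha}(\Lambda_{D})=\Psi_{\alpha}(\Lambda_{d\wedge K})+o(1)$.

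\emph{Part (b).} Let $\hat{\beta}=A^{-1}\xi\sim N(\beta,\sigma^{2}A^{-1})$, and use the inputs
\[
I=\Big\{j:|\hat{\beta}_{j}|\ge\sigma\sqrt{2(A^{-1})_{jj}\log p}\Big\},\qquad\hat{f}_{j}(v)=e^{\hat{\beta}_{j}v^{0}/\sigma^{2}},\qquad D=d\wedge\lceil k/\log k\rceil.
\]
Report nothing if $k=|I|<3$. These inputs depend only on the unordered entries, so Theorem \ref{thm:general}(b) applies.

With probability at least $1-2p\Phi(-\sqrt{2\log p})\to1$, we have $I\subset\cS$ and $\hat{\beta}_{j}$ has the correct sign for all $j\in I$. By \eqref{eq:bonf}, $\E|\cS\setminus I|\le K\Phi(-\epsilon\sqrt{2\log p})$, so $k/K\to1$ in probability.

On the event just described, $e_{j}=0$ and $\hat{\ell}_{j}=\ell_{j}^{b_{j}}$ for $j\in I$, where $b_{j}=\hat{\beta}_{j}/\beta_{j}$. For every $j\in\cS$ the ratio $b_{j}$ has mean $1$ and variance at most $1/(2\log p)$. By \eqref{eq:power}, and since $|\hat\ell_j-\ell_j|\le1$, we get $\delta\to0$ in probability.

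Apply Theorem \ref{thm:general}(c) to the features in $I$, conditionally on $\xi$. Their law $\Lambda$ is within $1-k/K$ of $\Lambda_{D}$ in $\cW$, and $H\to\infty$ in probability. As before, Claim \ref{cl:conc} lets us replace $D$ by $d\wedge K$ when $k\ge K/2$. The power is therefore at least $\Psi_{\alpha}(\Lambda_{d\wedge K})-o(1)$.
\end{proof}

\section{What is each additional knockoff worth?}\label{sec:howmany}

\subsection{The signal strength needed for full power}

To compare different values of $d$ we must account for the shrinking of $s$. By \eqref{eq:feasible}, the feasible vectors are
\[
s=\frac{d+1}{d}\,w,\qquad0\preceq\diag(w)\preceq\Sigma.
\]
We hold $w$ fixed as $d$ varies. The construction of \cite{EK} corresponds to $w_{j}=\lambda_{\min}(\Sigma)$ whenever their cap $s_{j}\le1$ is inactive. The standardized amplitude $\mu_{j}=|\beta_{j}|\sqrt{w_{j}}/\sigma$ does not depend on $d$, whereas $\nu_{j}=\mu_{j}\sqrt{(d+1)/d}$ decreases with $d$. With $\bar{Z}$ the average of $Z_{0},\dots,Z_{d}$, define
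\[
T_{d}=\sqrt{\frac{d+1}{d}}\,\max_{0\le a\le d}(Z_{a}-\bar{Z}),\qquad\pi_{d}(\mu)=e^{-\mu^{2}/2}\,\E e^{-\mu T_{d}}.
\]
Since $T_{d}\ge0$, the function $\pi_{d}$ decreases strictly and continuously from $1$ to $0$ on $[0,\infty)$. Let $\mu_{d}^{*}$ solve $\pi_{d}(\mu)=\alpha$.

\begin{thm}\label{thm:gain}
Fix $\alpha$.
\begin{itemize}
\item[(a)] For fixed $d$ and $K\to\infty$, we have $\Pow\to1$ if and only if
\[
\limsup\frac{1}{K}\sum_{j\in\cS}\pi_{d}(\mu_{j})\le\alpha.
\]
For a fixed common amplitude $\mu$, this says that $\mu\ge\mu_{d}^{*}$.
\item[(b)] $\pi_{d+1}(\mu)<\pi_{d}(\mu)$ for all $d\ge1$ and $\mu>0$. Moreover,
\[
\Phi^{-1}(1-\alpha/2)=\mu_{1}^{*}>\mu_{2}^{*}>\cdots,\qquad\mu_{d}^{*}\sim\frac{\log(1/\alpha)}{\sqrt{2\log d}}\quad(d\to\infty).
\]
\item[(c)] If $d\wedge K\to\infty$ and the true features have a common amplitude $\mu$, which may vary along the sequence, then
\[
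\Pow=\min\big\{1,\ \alpha\,e^{\mu\sqrt{2\log(d\wedge K)}}\big\}+o(1).
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) The mean of $\ell_{j}$ is the expectation, at $\nu_{j}=0$, of the minimum of the density \eqref{eq:lr} over the $d+1$ swaps. By the symmetry of the normal law this is $\pi_{d}(\mu_{j})$. Now use Theorem \ref{thm:linear}(a) and Claim \ref{cl:psi}(ii).

(b) We compare the laws of the variables $T_{d}$. The recursion in the proof below is classical \cite{Nair}.

\begin{claim}
Let $h_{d}$ be the density of $T_{d}$. The ratio $h_{d+1}/h_{d}$ is non-decreasing on $(0,\infty)$ and tends to $(d+2)/(d+1)$.
\end{claim}

\begin{proof}
Let $\Gamma_{d}$ be the distribution function of $T_{d}$. This variable is the maximum of $d+1$ standard normals with correlations $-1/d$. In particular $h_{1}=2\varphi$ on $(0,\infty)$. For $d\ge2$, condition on one of these normals being equal to $t$. The others then have mean $-t/d$, variance $1-1/d^{2}$ and correlations $-1/(d-1)$. Hence
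\begin{equation}
h_{d}(t)=(d+1)\,\varphi(t)\,\Gamma_{d-1}(a_{d}t),\qquad a_{d}=\sqrt{\frac{d+1}{d-1}}.\label{eq:rec}
\end{equation}

First, $x\mapsto\Gamma_{d}(e^{x})$ is log-concave. Indeed $e^{x}\varphi(e^{x})$ is log-concave. By \eqref{eq:rec} and induction, so is $e^{x}h_{d}(e^{x})$, and a log-concave density has a log-concave distribution function. It follows that $\Gamma_{d}(at)/\Gamma_{d}(bt)$ is non-decreasing in $t$ whenever $0<a<b$.

Now $h_{2}(t)/h_{1}(t)=\frac{3}{2}\Gamma_{1}(a_{2}t)$ has the claimed properties. Let $d\ge2$ and suppose that $h_{d}/h_{d-1}$ is non-decreasing. Then so is $\Gamma_{d}/\Gamma_{d-1}$, which is a weighted average of that ratio over $(0,t)$. By \eqref{eq:rec},
\[
\frac{h_{d+1}(t)}{h_{d}(t)}=\frac{d+2}{d+1}\cdot\frac{\Gamma_{d}(a_{d+1}t)}{\Gamma_{d-1}(a_{d+1}t)}\cdot\frac{\Gamma_{d-1}(a_{d+1}t)}{\Gamma_{d-1}(a_{d}t)}.
\]
As $a_{d+1}<a_{d}$, the last two factors are non-decreasing. Both tend to $1$.
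\end{proof}

By the claim, $T_{d+1}$ is stochastically larger than $T_{d}$ and their laws differ. This gives $\pi_{d+1}(\mu)<\pi_{d}(\mu)$. Direct integration gives $\pi_{1}(\mu)=2\Phi(-\mu)$. Finally, $T_{d}/\sqrt{2\log d}\to1$ in probability, so $\pi_{d}(\theta/\sqrt{2\log d})\to e^{-\theta}$ for each $\theta>0$. This yields the asymptotics of $\mu_{d}^{*}$.

(c) Let $t=\sqrt{2\log(d\wedge K)}$. By Claim \ref{cl:conc} and \eqref{eq:power}, $\Lambda_{d\wedge K}$ is within $o(1)$ of the point mass at $e^{-\mu t}$ in $\cW$. Apply Theorem \ref{thm:linear}(a) and Claim \ref{cl:psi}(ii) and (iii).
\end{proof}

\subsection{Any number of true features}

The next result involves no limit, so it also covers very sparse models and very small levels. Put
\[
\nu_{*}=\frac{\log(1/\alpha)}{\sqrt{\log((d\wedge K)/\alpha)}}.
\]

\begin{thm}\label{thm:finite}
There is an absolute constant $C$ such that the following hold for all $\alpha\in(0,1)$, $d\ge1$ and $K\ge1$.
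\begin{itemize}
\item[(a)] $\Pow\le\alpha K(d+1)$, however strong the signals.
\item[(b)] If $\nu_{j}\le\nu_{*}/9$ for all $j\in\cS$, then $\Pow\le2\sqrt{\alpha}$.
\item[(c)] If $\nu_{j}\ge C\nu_{*}$ for all $j\in\cS$, then $\Pow\ge1-4\sqrt{\alpha}-1/(\alpha Kd)$.
\end{itemize}
\end{thm}

For small $\alpha$, the knockoffs therefore play two roles. The number of copies $d+1$ must be at least of order $1/(\alpha K)$ to give appreciable power. This shows that the detection threshold of \cite{GZ} binds every competition procedure, up to a constant. Beyond that, the knockoffs lower the required signal strength at the rate $\nu_{*}$, until $d$ reaches $K$.

\begin{proof}
(a) Fix $j\in\cS$ and permute the entries of $V_{j}$ uniformly at random. The new array is conditionally null exchangeable for $N=\cS^{c}\cup\{j\}$, and its law is at least $1/(d+1)$ times that of $V$. If $j\in R$ then $|R\cap N|/|R|\ge1/K$. Hence $\Prob(j\in R)\le\alpha K(d+1)$ under the original law.

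(b) Let $t=\sqrt{2\log((d\wedge K)/\alpha)}$, so that $\Phi(-t)\le\alpha/(2(d\wedge K))$. We have $\nu_{*}=\sqrt{2}\log(1/\alpha)/t\le t$, and therefore
\[
\nu_{j}(\nu_{j}+2t)\le3t\nu_{j}\le\tfrac{1}{2}\log(1/\alpha).
\]
If $d\le K$, then \eqref{eq:ell-linear} gives $\Prob(\ell_{j}<\sqrt{\alpha})\le(d+1)\Phi(-t)\le\alpha$. By \eqref{eq:key}, applied to $Y$,
\[
\alpha\ge\frac{1}{K}\,\E\sum_{j\in R\cap\cS}\ell_{j}\ge\sqrt{\alpha}\,\Big(\frac{\E|R\cap\cS|}{K}-\alpha\Big).
\]
If $d>K$, modify $Y$ by Claim \ref{cl:fill}. This changes the power by at most $K\Phi(-t)\le\alpha/2$, and under the new law $\Prob(\ell_{j}<\sqrt{\alpha})\le\Prob(Y_{j}^{0}>\nu_{j}+t)\le\alpha/2$. The same argument applies. In both cases the power is at most $\sqrt{\alpha}+\alpha$.

(c) Keep $D\le d$ knockoffs and fix $1\le r\le D$. Say that $j\in\cS$ loses if $\beta_{j}V_{j}^{0}$ is among the $r$ lowest of $\beta_{j}V_{j}^{0},\dots,\beta_{j}V_{j}^{D}$, with ties broken at random. Let $B$ be the number of losers and let $\varrho=(D+1-r)/r$. If $\varrho(1+B)\le\alpha(K-B)$, report the other members of $\cS$. Otherwise report nothing.

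This has level $\alpha$ by the binomial argument of \cite{STS,BC15}. Indeed, suppose that $N\cap\cS$ has $n_{0}$ members and that $B_{0}$ of them lose. Then $B_{0}$ is binomial with success probability $r/(D+1)$, so $\E[(n_{0}-B_{0})/(1+B_{0})]\le\varrho$.

If each true feature loses with probability at most $q$, then Markov's inequality for $\varrho(1+B)+\alpha B$ shows that the power is at least
\begin{equation}
1-2q-\frac{\varrho q}{\alpha}-\frac{\varrho}{\alpha K}.\label{eq:markov}
\end{equation}

Write $m=d\wedge K$. Suppose first that $m\le\alpha^{-3}$, so that $\nu_{*}^{2}\ge\frac{1}{4}\log(1/\alpha)$. Take $r=D=d\wedge\lceil\alpha^{-2}\rceil$, so $\varrho=1/D$. For $C\ge8$, a true feature loses with probability at most $D\Phi(-\nu_{j}/\sqrt{2})\le\alpha^{-2}e^{-\nu_{j}^{2}/4}\le\alpha^{2}$. Then \eqref{eq:markov} is at least $1-4\alpha-1/(\alpha Kd)$.

Suppose now that $m>\alpha^{-3}$. Take $r=1$ and $D=\lfloor\sqrt{m}\rfloor$, so $\varrho=D$. Let $M=\max_{0\le a\le D}Z_{a}$. A change of measure, followed by Gaussian concentration for the $1$-Lipschitz function $M$, gives
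\[
(D+1)\,\Prob(j\text{ loses})=e^{-\nu_{j}^{2}/2}\,\E e^{-\nu_{j}M}\le e^{-\nu_{j}\E M}.
\]
We have $\E M\ge c_{0}\sqrt{\log(D+1)}$ for an absolute $c_{0}>0$, and $\log(D+1)\ge\frac{3}{8}\log(m/\alpha)$. So for a large enough $C$ we can take $q=\alpha^{2}/(D+1)$. Also $D/(\alpha K)\le1/(\alpha\sqrt{m})\le\sqrt{\alpha}$. Hence \eqref{eq:markov} is at least $1-3\sqrt{\alpha}$.
\end{proof}

\subsection{Procedures with $\lambda\le1/2$ miss the gain}

We recall the procedures of \cite{EHNK}, as used in \cite{EK}. Ties among all the scores are first broken at random, and $c\le\lambda$ are positive multiples of $1/(d+1)$. A feature wins if its original score is in the top fraction $c$ of its $d+1$ scores, and it loses if that score is in the bottom fraction $1-\lambda$. A winner is assigned its original score as $W_{j}$. A loser is assigned one of its scores of winning rank by the mirandom map, which sends a uniform losing rank to a uniform winning rank, independently across features.

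Let $N^{+}(t)$ and $N^{-}(t)$ count the winners and losers with $W_{j}\ge t$, and put $\varrho=c/(1-\lambda)$. The list $R_{c,\lambda}$ consists of the winners with $W_{j}\ge t$, for the smallest $t$ such that $\varrho(1+N^{-}(t))\le\alpha N^{+}(t)$. Knockoff+, the max method and the mirror method (for odd $d$) all have $\lambda\le1/2$. The multi-knockoff procedure of \cite{EK} chooses from the pairs $c\le\lambda\le1/2$ using the data.

\begin{thm}\label{thm:old}
Consider any scores that are functions of $V$ and are permuted along with its entries. Then
\[
\E\max_{c\le\lambda\le1/2}|R_{c,\lambda}|\le C_{\alpha}\Big(\log(d+1)+\sum_{j\in\cS}\nu_{j}^{2}\Big),
\]
where $C_{\alpha}$ depends only on $\alpha$.
\end{thm}

So these procedures have vanishing power if $K\to\infty$, $\log d=o(K)$ and $\max_{j}\mu_{j}\to0$. By Theorem \ref{thm:gain}(c), the optimal power can tend to $1$ under the same conditions.

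\begin{proof}
Let $P$ be the law of $(\xi,Y)$. Let $P_{0}$ be the law under which $\xi$ is unchanged and all the $Y_{j}^{a}$ have mean zero. Then $\mathrm{KL}(P\|P_{0})=\frac{1}{2}\sum_{j}\nu_{j}^{2}$.

Fix $(c,\lambda)$, so that $\varrho\le1$, and work under $P_{0}$ conditionally on the sorted score vectors. The ranks are independent and uniform. Hence each of $N^{+}(t)$ and $N^{-}(t)$ is a sum of independent Bernoulli variables, and $\E N^{+}(t)=\varrho\,\E N^{-}(t)$.

Let $r\ge1$ and $\theta=(1+\alpha)/2$. Let $t_{r}$ be the largest score with $\E N^{+}(t_{r})\ge\theta r$, or $-\infty$ if there is none. If $|R_{c,\lambda}|=r$, then some $t$ has $N^{+}(t)=r$ and $N^{-}(t)\le\alpha r/\varrho$. There are two cases.
\begin{enumerate}
\item If $t>t_{r}$, at least $r$ winners have $W_{j}>t_{r}$, while the mean number of such winners is below $\theta r$.
\item If $t\le t_{r}$, then $N^{-}(t_{r})\le\alpha r/\varrho$, while its mean is at least $\theta r/\varrho$.
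\end{enumerate}
By Chernoff's bounds and $\varrho\le1$, each of these events has probability at most $e^{-2br}$, for some $b>0$ that depends only on $\alpha$.

Let $R^{*}$ denote the maximum in the theorem. Summing over $r$ and over the at most $(d+1)^{2}$ pairs gives $\E_{P_{0}}e^{bR^{*}}\le C'_{\alpha}(d+1)^{2}$. The result follows from the entropy inequality $b\,\E_{P}R^{*}\le\mathrm{KL}(P\|P_{0})+\log\E_{P_{0}}e^{bR^{*}}$.
\end{proof}

\subsection{Moving the whiteout threshold}

The leading example of Li and Fithian is the comparison of $p$ treatments with one control \cite{LF}. After rescaling, $\Sigma^{-1}=(1-\rho)I+\rho\one\one^{T}$ with $0<\rho<1$. The largest eigenvalue of this matrix is $\kappa=1+(p-1)\rho$.

Let $\sigma$ be known, and let $|\beta_{j}|=\sigma\sqrt{2r\log p}$ on $\cS$ for a fixed $r>1$, so that Bonferroni's procedure has power tending to $1$. Let $\cS$ be a uniformly random set of size $K\to\infty$, drawn independently of the choice of $s$. Powers below are averaged over $\cS$.

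\begin{cor}
Fix $\alpha$ and $\epsilon\in(0,1)$, suppose that $\kappa/\log p\to\infty$, and put
\[
\kappa_{*}=\frac{4r\,\log p\,\log(d\wedge K)}{\log^{2}(1/\alpha)}.
\]
\begin{itemize}
\item[(a)] For fixed $d$ and any $s$, we have $\Pow\to\alpha$, which can be achieved without looking at the data. For any $s$ and any $d$ with $\log d=o(K)$, the procedures of Theorem \ref{thm:old} have power tending to $0$.
\item[(b)] If $d\to\infty$ and $\kappa\le(1-\epsilon)\kappa_{*}$, then for a suitable constant vector $s$ the data-driven procedure of Theorem \ref{thm:linear}(b) has power tending to $1$.
\item[(c)] If $d\to\infty$ and $\kappa\ge(1+\epsilon)\kappa_{*}$, then $\limsup\Pow<1$ for any $s$.
\end{itemize}
\end{cor}

\begin{proof}
From $\one^{T}A\one\ge0$ we get $\sum_{j}w_{j}\le p/\kappa$. Hence
\begin{equation}
\E\nu_{J}^{2}\le\frac{d+1}{d}\cdot\frac{2r\log p}{\kappa}\to0.\label{eq:budget}
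\end{equation}

(a) For fixed $d$, \eqref{eq:budget} implies that the expected distance $\cW$ from $\Lambda_{d}$ to the point mass at $1$ tends to $0$. Apply Theorem \ref{thm:linear}(a) and Claim \ref{cl:psi}. The second statement follows from Theorem \ref{thm:old} and \eqref{eq:budget}.

(b) Take $w_{j}=(1-\epsilon/2)/\kappa$. Here $\kappa=O(\log^{2}p)$ and $\kappa\to\infty$. So $A$ has the eigenvalue $\epsilon/(2\kappa)$ in the direction $\one$, and the eigenvalue $1+o(1)$ on the orthogonal complement. Thus $(A^{-1})_{jj}\to1$, and \eqref{eq:bonf} holds with some fixed positive margin because $r>1$. Also
\[
\mu^{2}\cdot2\log(d\wedge K)\ge\frac{1-\epsilon/2}{1-\epsilon}\log^{2}(1/\alpha).
\]
Apply Theorems \ref{thm:gain}(c) and \ref{thm:linear}(b).

(c) Let $t=\sqrt{2\log(d\wedge K)}$. By Claim \ref{cl:conc}, Jensen's inequality and \eqref{eq:budget}, the mean of $\Lambda_{d\wedge K}$, averaged over $\cS$, is
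\[
\E e^{-\nu_{J}t}+o(1)\ge\exp\Big(-t\sqrt{\E\nu_{J}^{2}}\Big)+o(1)\ge\alpha^{1/\sqrt{1+\epsilon}}+o(1).
\]
Since $\alpha^{1/\sqrt{1+\epsilon}}>\alpha$, the result follows from Theorem \ref{thm:linear}(a) and Claim \ref{cl:psi}(ii).
\end{proof}

When $d$ and $K$ are positive powers of $p$, multiple knockoffs thus move the boundary for full power from $\kappa$ of order $\log p$ to $\kappa$ of order $\log^{2}p$.

\section{Discussion}

Emery and Keich saw a conflict between having more competitors and having worse ones. For the threshold of full power with many true features, this conflict disappears once the knockoffs are used optimally. Every added copy helps, and $d$ copies reduce the required squared amplitude by a factor of order $\log(d\wedge K)$. The gain comes from the bottom of the ranking. A null feature finishes last with probability $1/(d+1)$. When $d$ is large, even a weak true feature does so far less often, so a shortage of last places certifies a whole list.

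The gain requires knowing roughly which features to try and in which direction. We showed that $\xi$ supplies this knowledge under \eqref{eq:bonf}. For weaker signals, $\Pow$ remains an upper bound, but a procedure that does not know $\beta$ need not reach it. The constants in the weakest-copy procedure were chosen for a short proof and are too conservative for small problems. We have not studied it by simulation.

Our upper bounds concern procedures that rely on exchangeability alone. They do not apply to methods that use more of the Gaussian model, such as Bonferroni's procedure or conditional calibration \cite{LFL}. Nor do they apply to the batched knockoffs of \cite{EK} or to one-at-a-time knockoffs \cite{GRA}, whose scores need not be conditionally null exchangeable.

Two questions seem natural. The first is the optimal power for model-X knockoffs, where the positions of the originals are dependent given the unordered copies, so that Theorem \ref{thm:general}(a) does not apply. The second is the optimal power under a prior on $\beta$ for a general design, where the same dependence arises.

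\begin{thebibliography}{99}

\bibitem{BC15} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43:2055--2085, 2015.

\bibitem{BC19} R.~F. Barber and E.~J. Cand\`es. A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.}, 47:2504--2537, 2019.

\bibitem{BH} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.

\bibitem{EHNK} K.~Emery, S.~Hasam, W.~S. Noble and U.~Keich. Multiple competition-based FDR control and its application to peptide detection. In \emph{RECOMB}, 2020.

\bibitem{EK} K.~Emery and U.~Keich. Controlling the FDR in variable selection via multiple knockoffs. arXiv:1911.09442, 2019.

\bibitem{GW} C.~Genovese and L.~Wasserman. A stochastic process approach to false discovery control. \emph{Ann. Statist.}, 32:1035--1061, 2004.

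\bibitem{GZ} J.~R. Gimenez and J.~Zou. Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. In \emph{AISTATS}, 2019.

\bibitem{GRA} C.~K. Guan, Z.~Ren and D.~W. Apley. One-at-a-time knockoffs: controlled false discovery rate with higher power. arXiv:2502.18750, 2025.

\bibitem{HR} R.~Heller and S.~Rosset. Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B}, 83:133--155, 2021.

\bibitem{KR} E.~Katsevich and A.~Ramdas. On the power of conditional independence testing under model-X. arXiv:2005.05506, 2020.

\bibitem{LeiF} L.~Lei and W.~Fithian. Power of ordered hypothesis testing. In \emph{ICML}, 2016.

\bibitem{LB} A.~Li and R.~F. Barber. Accumulation tests for FDR control in ordered hypothesis testing. \emph{J. Amer. Statist. Assoc.}, 112:837--849, 2017.

\bibitem{LF} X.~Li and W.~Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.

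\bibitem{LFL} Y.~Luo, W.~Fithian and L.~Lei. Improving knockoffs with conditional calibration. arXiv:2208.09542, 2022.

\bibitem{Nair} K.~R. Nair. The distribution of the extreme deviate from the sample mean and its studentized form. \emph{Biometrika}, 35:118--144, 1948.

\bibitem{ST} S.~K. Sarkar and C.~Y. Tang. Adjusting the Benjamini--Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. \emph{Biometrika}, 109:1149--1155, 2022.

\bibitem{SF} A.~Spector and W.~Fithian. Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766, 2022.

\bibitem{Stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.

\bibitem{STS} J.~D. Storey, J.~E. Taylor and D.~Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66:187--205, 2004.

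\bibitem{Xiang} D.~Xiang, W.~Fithian, N.~Ignatiadis, J.~A. Soloff and A.~Weinstein. Estimating the local false discovery rate under an unknown symmetric null. arXiv:2606.11548, 2026.

\end{thebibliography}

\end{document}
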